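\documentclass[10pt,aps,pre,amsmath,amssymb,notitlepage,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ex}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Surfing from the ground state of the linear perceptron:\\ diverging barriers and static versus dynamic avalanches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Franz, Sclocchi and Urbani introduced a quasi-static algorithm that surfs on the isostatic minima of the spherical perceptron with linear cost. They suggested that a random field of size $N^{-1/2}$ per variable carries a minimum far away, and that dynamic avalanches started from the ground state have the statistics of the static ones. In this work we prove a lower bound on energy barriers that rules out the first suggestion for low-lying minima and the second for avalanches of macroscopic size. We consider the unperturbed model with Gaussian patterns, with density and pressure drawn from an arbitrarily small fixed window. With high probability, every path that takes the ground state to a macroscopic distance must climb more than $t_N$, for any $t_N=o(\sqrt{\log N/\log\log N})$. As a consequence no dissipative dynamics, driven by such a field or by pressure cycles of total length $O(N^{-1/2})$, can move macroscopically a minimum whose energy is within $O(1)$ of the lowest. In the non-convex phase, on the other hand, the true ground state makes a macroscopic jump in the same field with probability bounded away from zero.
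\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Marginally stable systems respond to slow driving through jumps of all sizes \cite{MW15}. One may track the absolute minimum of the energy, whose discontinuities are the \emph{static} avalanches. One may instead follow a local minimum and let it relax whenever it becomes unstable, which gives \emph{dynamic} avalanches. The former can be computed with replicas in mean-field glasses \cite{LMW10,FS17}, while the latter are the ones seen in quasi-static simulations. Their exponents often agree within numerical precision \cite{LD09,LMW10,FS17}.

The spherical perceptron \cite{FP16} with linear cost is a natural place to look for the reason, since it has a whole non-convex phase of isostatic critical minima \cite{FSU19}. Franz, Sclocchi and Urbani \cite{FSU20} designed an algorithm that surfs on these minima and measured dynamic exponents that match the static ones. In their conclusions they proposed stochastic stability \cite{AC98,FMPP98} as an explanation and formulated two expectations. First, a random field that changes the energy by $O(1)$ is much stronger than what is needed to trigger a plastic event, so following it should lead to distant minima. Second, when the starting point is the ground state, dynamic and static avalanches should have the same statistics.

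The purpose of this work is to show that stochastic stability itself limits this picture. We use it to prove that the ground state is enclosed by barriers that diverge with $N$. The static response jumps across these barriers, and no dissipative dynamics can follow it.

Rigorous results on the non-convex perceptron now include its free energy \cite{OA1} and, at margin $-1$, its gap and force laws at jamming \cite{OA2}. We are not aware of an earlier lower bound on the barriers around its ground state. In spin glasses, extensive barriers are known under conditions on the overlap distribution \cite{BJ18}. For the Sherrington--Kirkpatrick (SK) model, where barriers of order $N^{1/3}$ are expected \cite{VV89}, a stretched-exponential lower bound on mixing from typical equilibrium states was recently obtained \cite{OA3}. It corresponds to much larger barriers than ours, but concerns that model at positive temperature. Ultrametricity \cite{Pa13,Ja17} also suggests that low-lying states cannot be joined by paths. Those theorems describe Gibbs-typical configurations, generally after a perturbation of the Hamiltonian. Here we must control every low-energy configuration of the unperturbed model.

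Our method is to add constraints that leave the ground state untouched and penalize only the configurations at a given distance from it. The idea of a perturbation that depends on a reference configuration is borrowed from Panchenko's invariance principle \cite{Pa13}, and the way we count is a version of Little's law for queues \cite{Li61}. For the static jumps we use the cavity method \cite{Me89} in an argument by contradiction.

\section{The spherical perceptron with linear cost function}

We rescale the state vector of \cite{FSU20} to the unit sphere, $x=\mathbf X/\sqrt N$, so that a macroscopic displacement is one of order one. The patterns $\xi_1,\dots,\xi_M$ are independent standard Gaussian vectors of $\mathbb R^N$, $M=\lfloor\alpha N\rfloor$, and $G$ is the matrix with rows $\xi_\nu$. The gaps are $\xi_\nu\cdot x-\sigma$. As in \cite{FSU20}, the margin $\sigma$ is a variable and the pressure $p$ is imposed:
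\begin{equation}
L(x,\sigma)=\sum_\nu(\sigma-\xi_\nu\cdot x)_+-Np\sigma,\qquad
L(x)=\min_\sigma L(x,\sigma)=\max_{f\in[0,1]^M,\ \sum f_\nu=Np}(-f\cdot Gx).
\label{L}
\end{equation}
The $f_\nu$ are the forces. We call $(x_*,\sigma_*)$ a ground state, $L_*$ its energy and $\Ex(x)=L(x)-L_*$ the excitation energy. The low-lying configurations form the sets
\[
A_t=\{x:\Ex(x)\le t\},\qquad \hat A_t=\{(x,\sigma):L(x,\sigma)\le L_*+t\}.
\]

\emph{Throughout the paper $(\alpha,p)$ is drawn uniformly from a fixed rectangle} $[\alpha_1,\alpha_2]\times[p_1,p_2]$, with $2<\alpha_1<\alpha_2$ and $0<p_1<p_2<\alpha_1$. The rectangle can be arbitrarily small. An instance consists of $p$ and the patterns. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. By Markov's inequality, such a statement also holds at fixed $(\alpha,p)$ outside a set whose area tends to zero. Positive constants $c,C$ may change from line to line and may depend on the rectangle and on parameters declared fixed.

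The multiplier of the spherical constraint at the ground state is $\mu=-L_*/N$, and the non-convex phase is the region $\mu<0$ \cite{FSU20}. Accordingly, we call the rectangle \emph{non-convex} if $L_*\ge\ell N$ w.h.p.\ for some $\ell>0$. By Gordon's min--max inequality \cite{Go85} this is the case, for example, whenever $p_2$ is small enough given $\alpha_1$. Only Theorem~\ref{static} needs this assumption.

\subsection*{Barriers, dynamic avalanches and static avalanches}

Set $T_N=\sqrt{\log N/\log\log N}$.

\begin{theorem}\label{barrier}
(a) Fix $\delta\in(0,1/4]$. There are $c,C>0$ such that, for any sequences $t\ge1$ and $C\le\lambda\le c\sqrt{\log N}$, the following holds with probability at least
\[
1-C\Big(\frac{t\sqrt{\log\lambda}}{\lambda}+\frac1{\sqrt\lambda}\Big)-o(1).
\]
There is $q\in[1-2\delta,1-\delta]$ such that $\Ex(x)>t$ for all $x$ with $|x\cdot x_*-q|\le c/\lambda$. In particular, if $t=o(T_N)$, then w.h.p.\ every path on the sphere from $x_*$ to distance $2\sqrt\delta$ reaches an excitation energy larger than $t$.

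(b) For fixed $t$, the largest diameter of a connected component of $A_t$ tends to zero in probability.
\end{theorem}

The random perturbation of \cite{FSU20} reads $-\Delta\,Z\cdot x$ in our units, where $Z$ is an independent standard Gaussian vector. We let both the field and the pressure vary. A \emph{dissipative trajectory} is a continuous path $(x(r),\sigma(r))$, $0\le r\le1$, with continuous controls $(\Delta(r),p(r))$ of bounded variation starting at $(0,p)$, whose energy grows by no more than the work done:
\begin{equation}
\begin{split}
F(r)&:=L(x(r),\sigma(r))-\Delta(r)Z\cdot x(r)-N(p(r)-p)\sigma(r)\\
&\le F(0)-\int_0^rZ\cdot x(r')\,d\Delta(r')-N\int_0^r\sigma(r')\,dp(r').
\end{split}
\label{diss}
\end{equation}
Its \emph{driving length} is $\int|d\Delta|+\sqrt N\int|dp|$. The trajectory may depend in any way on the instance and on $Z$, and it may contain cycles.

Any alternation of driving at rest and continuous descent at fixed controls is dissipative. This covers the algorithm of \cite{FSU20} in the non-convex phase. Indeed, each of its moves lowers the energy along a direction tangent to the sphere, and rescaling back to the sphere lowers it further because the energy is positive and homogeneous.

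\begin{theorem}\label{dynamic}
Fix $\varepsilon>0$.

(a) If $\Gamma=o(\sqrt{T_N})$, then w.h.p.\ every dissipative trajectory of driving length at most $\Gamma$ that starts from the ground state satisfies $\sup_r|x(r)-x(0)|\le\varepsilon$.

(b) If $\Gamma$ and $t_0$ are fixed, the same holds simultaneously for all starting points in $\hat A_{t_0}$.
\end{theorem}

Let $x_\Delta$ minimize $L(x)-\Delta Z\cdot x$. A static avalanche of size at least $c$ occurs at a given field if every neighborhood of that field contains two values whose ground states are at distance at least $c$.

\begin{theorem}\label{static}
Suppose that the rectangle is non-convex, and fix $\Delta>0$. There is $c>0$ such that, for all large $N$, a static avalanche of size at least $c$ occurs in $[0,\Delta]$ with probability at least $c$.
\end{theorem}

In the non-convex phase, and over the same interval of fields, the largest dynamic avalanche from the ground state therefore tends to zero while the largest static one does not.

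\section{Low-lying configurations}

We first collect some estimates. Let $\bar\xi$ be the mean of the patterns and $m(x)=\bar\xi\cdot x$. By (\ref{L}), adding a vector $B/(Np)$ to all patterns turns $L(x)$ into $L(x)-B\cdot x$. In particular
\begin{equation}
L(x)=L^c(x)-b\cdot x,\qquad b=Np\,\bar\xi\sim\mathcal N(0,v_0I),\qquad v_0=N^2p^2/M,
\label{split}
\end{equation}
where $L^c$ is built from the centered patterns $\tilde\xi_\nu=\xi_\nu-\bar\xi$. Given $(\alpha,p)$, these are independent of $b$.

The minimum of any continuous function on the sphere, tilted by $-b\cdot x$, is concave and $1$-Lipschitz in $b$. At its points of differentiability the minimizer is unique and equals minus the gradient. Hence $x_*$ is almost surely unique.

Let $\Omega=\{\|G\|\le C\sqrt N\}$, an event of probability at least $1-e^{-cN}$. On $\Omega$ we have $|\bar\xi|\le C$ and $|L(x)|\le CN$. We also have $|\sigma_*|\le C$, because $L(x,\sigma)\ge cN|\sigma|-CN$. We write $w(A)=\E_Z\sup_{x\in A}Z\cdot x$ for the Gaussian width, so that $\diam A\le\sqrt{2\pi}\,w(A)$, and $\osc$ for supremum minus infimum.

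\subsection{Response to a field}

\begin{lemma}\label{apriori}
Let $B\sim\mathcal N(0,vI)$ be independent of the instance and let $x_B$ minimize $L(x)-B\cdot x$. Then
\begin{equation}
\max_x[B\cdot x-\Ex(x)]\le B\cdot x_B,\qquad \E\,B\cdot x_B\le Cv,
\label{resp}
\end{equation}
and $B\cdot x_B\le Cv$ w.h.p.\ if $v\to\infty$. Moreover, for $0<t\le\sqrt N$,
\begin{equation}
\E\,w(A_t)\le C\sqrt t,\qquad \E[1_\Omega\osc_{A_t}m]\le C\sqrt t\,N^{-1/4},\qquad \E[1_\Omega\osc_{\hat A_t}\sigma]\le C\sqrt{t/N}.
\label{osc}
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because $\Ex\ge0$. The point $x_B$ depends only on $L^c$ and $b+B$. Conditioning on them gives
\begin{equation}
B\cdot x_B=\frac{v}{v_0+v}\,(b+B)\cdot x_B+\sqrt{\frac{vv_0}{v_0+v}}\;\zeta,\qquad\zeta\sim\mathcal N(0,1).
\label{reverse}
\end{equation}
Since $|b+B|$ concentrates at $\sqrt{N(v_0+v)}$ and $v_0\ge cN$, the two bounds on $B\cdot x_B$ follow. Taking $B=\sqrt t\,Z$ in (\ref{resp}) gives $\sqrt t\,\E w(A_t)-t\le Ct$.

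Next write $b=re$ with $|e|=1$, condition on $L^c$ and $e$, and let $\varphi(r)$ be the minimum of $L^c(x)-re\cdot x$. Using points of $A_t$ as trial states at $r\pm h$, we get
\[
h\osc_{A_t}(e\cdot x)\le2t+[2\varphi(r)-\varphi(r+h)-\varphi(r-h)].
\]
As $\varphi$ is concave and $1$-Lipschitz, the bracket is nonnegative and its integral over $r$ is at most $2h^2$. The density of $r$ is at most $C/\sqrt N$. The choice $h=\sqrt t\,N^{1/4}$ gives the second bound in (\ref{osc}).

For the third bound we vary $p$ instead. On $\Omega$, $L_*$ is concave in $p$ and bounded by $CN$ on $[0,M/N]$, hence $CN$-Lipschitz near $[p_1,p_2]$. The same argument gives $Nh\,\E[1_\Omega\osc_{\hat A_t}\sigma]\le2t+CNh^2$, and we take $h=\sqrt{t/N}$.
\end{proof}

\subsection{Near contacts and polarization}

No configuration is far from isostatic on the hyperstatic side, even if small gaps are counted as contacts.

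\begin{lemma}\label{count}
For every $\epsilon\in(0,1)$ there is $\kappa>0$ such that, with probability at least $1-e^{-cN}$, no pair $(x,\sigma)$ has more than $(1+\epsilon)N$ gaps in $[-\kappa,\kappa]$.
\end{lemma}

\begin{proof}
Suppose that $k=\lceil(1+\epsilon)N\rceil$ gaps, indexed by $I$, lie in $[-\kappa,\kappa]$. Then the projection of $(\xi_\nu\cdot x)_{\nu\in I}$ orthogonal to the constant vector has norm at most $\kappa\sqrt k$. On $\Omega$, the same projection has norm at most $C\kappa\sqrt N$ at some point of a $\kappa$-net of the sphere. A union bound over $I$ and the net gives probability at most $2^M(3/\kappa)^N(C\kappa)^{k-1}$, which is exponentially small for small $\kappa$.
\end{proof}

This leaves enough soft directions for the ground state to align partially with $\bar\xi$.

\begin{lemma}\label{polar}
There is $c>0$ such that $m(x_*)\ge c$ w.h.p.
\end{lemma}

\begin{proof}
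Let $(x_0,\sigma_0)$ minimize $L^c$. By (\ref{split}), $L_*\ge L^c(x_0)-Np\,m(x_*)$. It is therefore enough to show that $L_*\le L^c(x_0)-cN$.

Fix a small $\epsilon$ and take $\kappa$ from Lemma~\ref{count}. W.h.p.\ the indices with $|\tilde\xi_\nu\cdot x_0-\sigma_0|\le\kappa$ can be covered by disjoint sets $I,I'$ of sizes $\lceil(1-\epsilon)N\rceil$ and $\lceil2\epsilon N\rceil$. We choose them using only the centered patterns. Let $P_I$ project onto the orthogonal complement of $\{\tilde\xi_\nu\}_{\nu\in I}$.

For deterministic $I,I'$, condition on the centered patterns in $I$. Those in $I'$ are then jointly Gaussian, with means annihilated by $P_I$ and covariance at most the identity. Thus $\sum_{I'}|P_I\tilde\xi_\nu|^2$ is dominated by a chi-square variable with at most $3\epsilon^2N^2$ degrees of freedom. It exceeds $6\epsilon^2N^2$ with probability at most $e^{-c\epsilon^2N^2}$. So w.h.p.\ it is below this value for all the at most $4^M$ choices of $I,I'$.

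Let $d$ be the projection of $\bar\xi$ onto the orthogonal complement of $x_0$ and $\{\tilde\xi_\nu\}_{\nu\in I}$. Since $\bar\xi\sim\mathcal N(0,I/M)$ is independent of the centered patterns, Cauchy--Schwarz and Gaussian concentration give, w.h.p.,
\[
\bar\xi\cdot d\ge c\epsilon,\qquad\sum_{\nu\in I'}|\tilde\xi_\nu\cdot d|\le C\epsilon^{3/2}N,\qquad\bar\xi\cdot x_0=o(1),
\]
with $c,C$ independent of $\epsilon$.

Now move to $x_0+\eta d$ at fixed $\sigma_0$. The forces at the minimum of $L^c$ satisfy $\sum f_\nu\tilde\xi_\nu\parallel x_0$, so the term $-\eta\sum f_\nu\tilde\xi_\nu\cdot d$ vanishes. Each hinge exceeds its linearization by at most $\eta|\tilde\xi_\nu\cdot d|$. Outside $I\cup I'$ the excess is also at most $\eta^2(\tilde\xi_\nu\cdot d)^2/\kappa$. By homogeneity, normalizing $x_0+\eta d$ costs at most $C\eta^2N$. Hence
\[
L_*\le L^c(x_0)+N\big[C\eta\epsilon^{3/2}+C\eta^2/\kappa-c\eta\epsilon+o(1)\big].
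\]
Choose $\epsilon$ small, and then $\eta$ small.
\end{proof}

\section{Stochastic stability: hiding obstacles among the patterns}

A pattern of the form $g+\lambda\bar\xi$ acts like a standard pattern $g$ with margin $\sigma-\lambda m(x)$. By Lemmas~\ref{apriori} and~\ref{polar}, for large $\lambda$ this margin is very negative and almost constant over the low-lying configurations. Such a pattern is a small obstacle. We now show that a number of these obstacles, and a random field, can be added without changing the law of the instance.

\begin{lemma}\label{hide}
Let $k,v,e^{\lambda^2}\le N^{1/10}$. To an instance, add $k$ patterns $g_i+\lambda\bar\xi$ with $g_i$ independent standard Gaussian vectors. Then add $B/(Np)$ to all patterns, with $B\sim\mathcal N(0,vI)$ independent, and relabel the patterns at random. The law of the new instance is within $o(1)$ of the original law in total variation, uniformly in $k,v,\lambda$.
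\end{lemma}

\begin{proof}
The laws of $M$ and $M'=M+k$ differ by $O(k/N)$. We may therefore fix $M,p$ and compare with $M'$ independent patterns, which we do by the usual second moment of the likelihood ratio.

Given the set $S$ of labels of the added patterns, the $N$ columns of the new matrix are independent centered Gaussian vectors with covariance $I+D_S$, where
\[
D_S=\frac\lambda M(\one_S\one^T+\one\one_S^T)+\frac{\lambda^2-2\lambda}{M}\one_S\one_S^T+\frac v{N^2p^2}\one\one^T.
\]
The first term has Frobenius norm $O(N^{-0.4})$ and the others $O(N^{-0.8})$. With $S'$ an independent copy of $S$, the second moment is
\[
\E\det(I-D_SD_{S'})^{-N/2}=\E\exp\Big(\frac{\lambda^2NM'}{M^2}|S\cap S'|+o(1)\Big)\le(1+o(1))\Big(1+\frac{ke^{\lambda^2}}{M'}\Big)^k=1+o(1).
\]
We used $NM'\le M^2$ and compared sampling without replacement to sampling with replacement.
\end{proof}

\section{Barriers around the ground state}

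The core of the argument does not depend on the perceptron. Let $\Ex$ be any deterministic continuous function on the sphere with minimum $0$, attained at $x_0$. Let $B\sim\mathcal N(0,nI)$, and let $\Pi$ be an independent set of standard Gaussian vectors whose number is Poisson with mean $n$. For $\omega=(B,\Pi)$ set
\begin{equation}
H_\omega(x)=\Ex(x)-B\cdot x+\sum_{g\in\Pi}u(g\cdot x),\qquad u(y)=(-s-y)_+.
\label{ideal}
\end{equation}
Let $\Phi(\omega)$ be the minimum, $x_\omega$ the almost surely unique minimizer, and $A_\tau(\omega)=\{H_\omega\le\Phi(\omega)+\tau\}$.

\begin{proposition}\label{core}
Fix $C_0>0$ and $\delta\in(0,1/4]$, and suppose that $\E\max_x[3B\cdot x-\Ex(x)]\le C_0n$. There is $C=C(C_0,\delta)$ such that, whenever $C\le s\le\frac12\sqrt{\log n}$ and $t\ge1$, some $q\in[1-2\delta,1-\delta]$ satisfies
\[
\Pp\big(\exists x\in A_t(\omega):\ |x\cdot x_\omega-q|\le1/s\big)\le C\Big(\frac{t\sqrt{\log s}}s+\frac1{\sqrt s}\Big).
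\]
\end{proposition}

The mechanism is the following. An obstacle that is violated at overlap $q$ from $x_\omega$ has $g\cdot x_\omega=-qs+O(1)$. Obstacles can thus be sorted into about $s$ types, each of which lifts one band of overlaps and leaves $x_\omega$ alone. Since the law of $\omega$ is nearly stationary under the addition of obstacles, a band can stay at low energy only if it is refilled by macroscopic jumps of the ground state. There are only $O(t)$ such jumps while the energy rises by $t$, which is too few to refill all the bands.

For the proof we may assume $t\le s$. Below, $g,g_1,g_2,\dots$ are fresh standard Gaussian vectors, and $\omega+g$ means that $g$ is added to $\Pi$. Put $\psi=\Pp(\mathcal N(0,1)<-s)$ and $K=\lceil s^5/\psi\rceil$. For large $s$ we have $K\le e^{s^2}\le n^{1/4}$, and so $K/\sqrt n\le e^{-s^2}$. The law of $\omega+g$ has density $|\Pi|/n$ with respect to that of $\omega$. Hence
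\begin{equation}
d_{\rm TV}(\omega+g_1+\dots+g_k,\ \omega)\le k/\sqrt n.
\label{tv}
\end{equation}

\subsection{The width of the low-lying set}

For $0\le\tau\le1$ let $B'=B+\sqrt\tau Z$, and let $x'$ be the minimizer when $B$ is replaced by $B'$. Comparing $x'$ with $x_0$ and using $u\ge0$ gives
\[
B'\cdot x'\le\max_x[2B'\cdot x-\Ex(x)]-B'\cdot x_0+\sum_{g\in\Pi}u(g\cdot x_0).
\]
The right side has mean at most $C_1n$ with $C_1=C_0+1$, because $2B'$ has smaller variance than $3B$. Its variance is $O(n)$, by the Gaussian Poincar\'e inequality for the first term. Therefore
\begin{equation}
\E\,(B'\cdot x'/n-C_1)_+\le C/\sqrt n.
\label{Bx}
\end{equation}
For $\tau>0$ and $x\in A_\tau(\omega)$, optimality of $x'$ gives $Z\cdot x\le\sqrt\tau+Z\cdot x'$. As in (\ref{reverse}), $Z\cdot x'$ equals $\sqrt\tau\,B'\cdot x'/(n+\tau)$ plus a centered Gaussian of variance at most one. It follows that, for $y\ge0$,
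\begin{equation}
\E\,w(A_\tau(\omega))\le C\sqrt\tau,\qquad
\Pp\Big(\sup_{x\in A_1(\omega)}|Z\cdot x|>C+y\Big)\le2e^{-y^2/2}+C/\sqrt n.
\label{width}
\end{equation}

\subsection{Obstacles raise the minimum}

Define
\[
a_k(\omega)=\E_{g_1,\dots,g_k}\exp\Big(-\frac{\Phi(\omega+g_1+\dots+g_k)-\Phi(\omega)}t\Big),\qquad\Theta=\sum_{k=0}^{K-1}a_k .
\]
The quantity $\Theta$ measures how many obstacles are needed to raise the minimum by $t$. We claim that
\begin{equation}
\E\,a_K\le C/\sqrt s.
\label{aK}
\end{equation}

Set $\tau=s^{-3}$ and call $\omega$ good if $w(A_\tau(\omega))\le1/(20s)$. By (\ref{width}) this fails with probability at most $C/\sqrt s$. Decompose
\begin{equation}
g=g_\perp-(s+h)x_\omega,\qquad g_\perp\perp x_\omega.
\label{gdec}
\end{equation}
The event $1/s\le h\le2/s$ has probability at least $c\psi$. If $\omega$ is good then, independently and with probability at least $1/2$, we have $g_\perp\cdot(x-x_\omega)\le1/(10s)$ on all of $A_\tau(\omega)$. When both events occur, every $x\in A_\tau(\omega)$ satisfies
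\[
u(g\cdot x)\ge h-\frac1{10s}-\frac{s+h}2|x-x_\omega|^2\ge\frac1{2s}\ge\tau,
\]
because $|x-x_\omega|\le\sqrt{2\pi}/(20s)$. The minimum then rises by at least $\tau$.

Each step taken from a good state thus multiplies the exponential in $a_K$ by a factor of conditional mean at most $\exp(-c\psi s^{-4})$. The other steps do not increase it. By (\ref{tv}) and Markov's inequality, at least half of the $K$ steps start from good states, except with probability $C/\sqrt s$. Hence $\E a_K\le C/\sqrt s+e^{-cs}$, which proves (\ref{aK}).

\subsection{Lifting one band at a time}

Let $W=4\sqrt{\log s}$. Choose $q_1,\dots,q_J\in[1-2\delta,1-\delta]$ with spacing $3W/s$ and $J\ge\delta s/(3W)$. Define
\[
\mathcal R_j(x)=\{g:|g\cdot x+q_js|\le W\},\qquad
V_j(\omega)=\min_{|x\cdot x_\omega-q_j|\le1/s}H_\omega(x)-\Phi(\omega).
\]
For each $x$ the regions $\mathcal R_j(x)$ are disjoint and lie in $\{-s<g\cdot x<0\}$. Adding an obstacle from $\mathcal R_j(x_\omega)$ therefore changes neither $x_\omega$ nor $\Phi$. Let $P_j$ be the Markov kernel that draws $g$ and adds it only if $g\in\mathcal R_j(x_\omega)$. We claim that these obstacles lift band $j$ as fast as all obstacles lift the minimum:
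\begin{equation}
P_j^k\,e^{-V_j/t}\le2a_k\qquad(0\le k\le K).
\label{lift}
\end{equation}

Take $x$ in band $j$. Given $g\cdot x=-s-h$ with $h>0$, the variable $g\cdot x_\omega+q_js$ is Gaussian with variance at most one and mean at most $1+h$ in absolute value. Separating $h\le1$ from $h>1$, we find for large $s$
\begin{equation}
\E_g[u(g\cdot x);\,g\notin\mathcal R_j(x_\omega)]\le\psi\big(2e^{-(W-2)^2/2}+Ce^{-s}\big)\le\psi s^{-6}.
\label{leak}
\end{equation}
Now draw $g_1,\dots,g_k$. Let $\omega'$ consist of $\omega$ and the accepted obstacles, and let $x$ attain $V_j(\omega')$. Using $x$ as a trial state,
\[
\Phi(\omega+g_1+\dots+g_k)-\Phi(\omega)\le V_j(\omega')+\sum_{i\ \rm rejected}u(g_i\cdot x).
\]
Condition on the accepted obstacles and their labels. The rejected ones are independent Gaussian vectors, each conditioned on an event of probability at least $1/2$. By (\ref{leak}) the last sum has conditional mean at most $2K\psi s^{-6}\le4/s$. Jensen's inequality gives (\ref{lift}).

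\subsection{The balance equation}

Let $N_j(\omega)$ count the points of $\Pi$ in $\mathcal R_j(x_\omega)$. Let $\rho_j$ be the Gaussian measure of $\mathcal R_j(x)$, which does not depend on $x$. Consider the disjoint events
\[
\mathcal J_j=\{g\cdot x_\omega<-s,\ g\in\mathcal R_j(x_{\omega+g})\},
\]
in which an obstacle displaces the ground state and ends up being of type $j$.

The Mecke formula \cite[Thm.~4.1]{LP17} states that $\E\sum_{g\in\Pi}F(\omega,g)=n\,\E F(\omega+g,g)$ for $F\ge0$. If $g\cdot x_\omega\ge-s$ then $x_{\omega+g}=x_\omega$. So for every $\phi\ge0$,
\begin{equation}
\frac1n\E[\phi N_j]=\E[\phi(\omega+g);\,g\in\mathcal R_j(x_\omega)]+\E[\phi(\omega+g);\,\mathcal J_j].
\label{mecke}
\end{equation}

First take $\phi=(n\rho_j-N_j)_+$. Adding $g\in\mathcal R_j(x_\omega)$ lowers $\phi$ by at most one, so (\ref{mecke}) gives $\E[\phi N_j]\ge n\rho_j(\E\phi-1)$. This is the same as $\E\phi^2\le n\rho_j$, and hence $\E(\rho_j-N_j/n)_+\le n^{-1/2}$. For any $0\le\phi\le K$, Eq.~(\ref{mecke}) now yields
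\[
\E[\phi-P_j\phi]=\E[\phi\,(\rho_j-N_j/n)]+\E[\phi(\omega+g);\,\mathcal J_j]\le K/\sqrt n+\E[\phi(\omega+g);\,\mathcal J_j].
\]
Apply this to $\phi=\sum_{k<K}P_j^ke^{-V_j/t}$. The left side telescopes, and (\ref{aK}) and (\ref{lift}) give
\begin{equation}
\E\,e^{-V_j/t}\le C/\sqrt s+2\,\E[\Theta(\omega+g);\,\mathcal J_j].
\label{little}
\end{equation}

\subsection{Counting the jumps}

It remains to show that
\begin{equation}
\sum_j\E[\Theta(\omega+g);\,\mathcal J_j]\le Ct.
\label{flux}
\end{equation}
Write $x=x_\omega$, $x'=x_{\omega+g}$ and $\Psi=\Phi(\omega+g)-\Phi(\omega)$. In the notation of (\ref{gdec}), $0\le\Psi\le h_+$.

We first check that $\mathcal J_j$ requires a macroscopic jump. Let $\mathcal X$ be the event that either $h>1$, or $h>0$ and $\sup_{y\in A_1(\omega)}g_\perp\cdot y>\delta s/4$. The vector $g_\perp$ is independent of $h$ and distributed as $Z-(Z\cdot x)x$. Thus (\ref{width}) gives $\Pp(\mathcal X)\le C\psi e^{-s}$, and $\mathcal X$ contributes at most $K\Pp(\mathcal X)\le C$ to (\ref{flux}). On $\mathcal J_j\setminus\mathcal X$ we have $\Psi\le1$, hence $x'\in A_1(\omega)$, and
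\[
(s+h)\,x\cdot x'=g_\perp\cdot x'-g\cdot x'\le\delta s/4+(1-\delta)s+W\le(1-\delta/2)s.
\]
Since the $\mathcal J_j$ are disjoint,
\begin{equation}
\sum_j1_{\mathcal J_j\setminus\mathcal X}\le\frac{2e}\delta\,e^{-\Psi/t}(1-x\cdot x').
\label{jump}
\end{equation}

We now use the field. As a function of $B$, $x_\omega$ is the gradient of the convex function $-\Phi$, so its distributional divergence is nonnegative. Gaussian integration by parts gives, for every bounded Lipschitz $F(B)\ge0$,
\begin{equation}
\E_B[x_\omega\cdot\nabla F]\le\E_B[F\,B\cdot x_\omega]/n.
\label{ibp}
\end{equation}
Take $F=a_k(\omega+g)(1-e^{-\Psi/t})$, which lies in $[0,1]$. Almost everywhere, $\nabla\Psi=x-x'$ and $|\nabla a_k|\le2a_k/t$. Hence
\[
t\,x\cdot\nabla F\ge a_k(\omega+g)\,e^{-\Psi/t}(1-x\cdot x')-2F.
\]
Combining this with (\ref{ibp}) and with (\ref{Bx}) at $\tau=0$, we get
\[
\E\big[a_k(\omega+g)\,e^{-\Psi/t}(1-x\cdot x')\big]\le(2+C_1t)\,\E F+Ct/\sqrt n.
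\]
By the definition of $a_{k+1}$ and by (\ref{tv}),
\[
\E F=\E\,a_k(\omega+g)-\E\,a_{k+1}(\omega)\le\E a_k-\E a_{k+1}+n^{-1/2}.
\]
Summed over $k<K$, the right side is at most $2$. Together with (\ref{jump}) this proves (\ref{flux}).

Averaging (\ref{little}) over $j$, we find a band with $\E e^{-V_j/t}\le C/\sqrt s+Ct/J$. Since $\Pp(V_j\le t)\le e\,\E e^{-V_j/t}$, Proposition~\ref{core} follows. \qed

\subsection{Back to the perceptron: proof of Theorem \ref{barrier}(a)}

We may assume $t\le\lambda$. Put $n=N^{1/20}$ and take $\omega=(B,\Pi)$ as above, independent of an instance $L$. By Lemma~\ref{hide} it suffices to prove the statement for the augmented instance, whose energy is $L^+(x)=\min_\sigma\Lambda^+(x,\sigma)$ with
\[
\Lambda^+(x,\sigma)=L(x,\sigma)-B\cdot x+\sum_{g\in\Pi}\big(\sigma-\lambda m(x)-g\cdot x\big)_+.
\]
Here $m$ refers to the original instance, as do $x_*,\sigma_*,\Ex$ and $\hat A_t$. Set $s=\lambda m(x_*)-\sigma_*$, and let $\Lambda$ be obtained from $\Lambda^+$ by replacing $\sigma-\lambda m(x)$ with $-s$. Then $\min_\sigma\Lambda=L_*+H_\omega$.

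By Lemma~\ref{polar}, w.h.p.\ $s/\lambda$ lies between two positive constants. So $s$ is in the range of Proposition~\ref{core} for a suitable choice of the constants in the theorem. By Lemma~\ref{apriori}, w.h.p.\
\begin{equation}
\max_x[3B\cdot x-\Ex(x)]\le Cn.
\label{hyp}
\end{equation}
Given the instance, this maximum has variance at most $9n$. Its conditional mean is therefore at most $(C+1)n$ w.h.p., and the proposition applies conditionally on the instance.

The functions $\Lambda$ and $\Lambda^+$ agree at $(x_*,\sigma_*)$, where w.h.p.\ they are at most $L_*+2n$. By (\ref{hyp}), both are everywhere at least $L_*+\frac23(L(x,\sigma)-L_*)-Cn$. Every pair within energy $n$ of the minimum of either function thus lies in $\hat A_{Cn}$. On that set, by (\ref{osc}) and Markov's inequality, w.h.p.\
\[
|\Lambda^+-\Lambda|\le|\Pi|\,(\osc\sigma+\lambda\osc m)\le\eta:=N^{-1/10}.
\]
Consequently, every $x$ with $L^+(x)\le\min L^++t$ belongs to $A_{t+1}(\omega)$, and the minimizer $x^+$ of $L^+$ belongs to $A_{2\eta}(\omega)$. By (\ref{width}), $|x^+-x_\omega|\le1/(2s)$ w.h.p. The band $|x\cdot x^+-q|\le1/(2s)$ is then contained in the band of Proposition~\ref{core}, which we apply at level $t+1$. This proves the probability bound. The last assertion of (a) follows by taking $\lambda=c\sqrt{\log N}$. \qed

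\section{Dynamic avalanches}

\subsection{From the ground state to all low-lying minima}

A field of order one has a fair chance of bringing the ground state close to any given low-lying configuration.

\begin{lemma}\label{tilt}
Fix $t,\Delta,r,\epsilon>0$. Let $y\in A_t$ and an event $\mathcal F$ be determined by the instance, with $\Pp(\mathcal F)\ge\epsilon$. Then $\Pp(\mathcal F,\ |x_\Delta-y|\le r)\ge c$, with $c>0$ independent of $N$.
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law under which $\Delta Z=\Delta Z'+\theta y$, with $Z'$ an independent standard Gaussian vector. Comparing $x_\Delta$ with $y$ gives
\[
\frac\theta2|x_\Delta-y|^2\le t-\Delta Z'\cdot y+\max_x[\Delta Z'\cdot x-\Ex(x)].
\]
By (\ref{resp}) the right side has mean at most $t+C\Delta^2$. For a large constant $\theta$, the event in the lemma thus has $\mathbb Q$-probability at least $\epsilon/2$. Since $\E(d\mathbb Q/d\Pp)^2=e^{\theta^2/\Delta^2}$, Cauchy--Schwarz concludes the proof.
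\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}(b)]
By Lemma~\ref{hide} with $k=0$ and $v=1$, part (a) holds for the energy $L(x)-Z\cdot x$, whose ground state is $x_1$. On $A_t$ this energy exceeds its minimum by at most
\[
t+\sup_{x\in A_t}(-Z\cdot x)+\max_x[Z\cdot x-\Ex(x)].
\]
This nonnegative variable has bounded mean, so w.h.p.\ it is below $\sqrt{T_N}$. For fixed $\delta$, therefore, w.h.p.\ any component of $A_t$ that comes within $\sqrt\delta$ of $x_1$ stays within $2\sqrt\delta$ of it.

Suppose that, along a subsequence, $A_t$ has a component of diameter larger than $4\sqrt\delta$ with probability at least $\epsilon$. Choose $y$ in that component, and $y=x_*$ if there is none. Lemma~\ref{tilt} with $r=\sqrt\delta$ then gives a contradiction.
\end{proof}

\subsection{The driving does too little work: proof of Theorem \ref{dynamic}}

Inequality (\ref{diss}) can be rewritten as
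\[
L(x(r),\sigma(r))\le L(x(0),\sigma(0))+\int_0^rZ\cdot[x(r)-x(r')]\,d\Delta(r')+N\int_0^r[\sigma(r)-\sigma(r')]\,dp(r').
\]
As long as the trajectory has stayed in $\hat A_t$, the two integrals add up to at most $\Gamma Y$, where $Y=\osc_{A_t}(Z\cdot x)+\sqrt N\osc_{\hat A_t}\sigma$. If $\Gamma Y<t/2$, a trajectory that starts in $\hat A_{t/2}$ cannot reach the level $L_*+t$ for a first time. By (\ref{osc}) this condition holds with probability at least $1-C\Gamma/\sqrt t-o(1)$. On this event every such trajectory stays in one component of $A_t$.

For (a), choose $1+\Gamma^2\ll t\ll T_N$ and use Theorem~\ref{barrier}(a) with $2\sqrt\delta\le\varepsilon$. For (b), use Theorem~\ref{barrier}(b) at fixed $t\ge2t_0$, and then let $t\to\infty$. \qed

\section{Static avalanches in the non-convex phase}

We finally show that there are competing states beyond the barriers.

\begin{proposition}\label{rsb}
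If the rectangle is non-convex, there are $t,r,\epsilon>0$ such that $\Pp(\diam A_t\ge r)\ge\epsilon$ for all large $N$.
\end{proposition}

Suppose not. By a diagonal argument there is a subsequence along which $\diam A_t\to0$ in probability for every fixed $t$. We work along it and derive an averaged form of the replica symmetric relation, by which the number of contacts per variable is $1-\mu\chi$, with $\chi$ the susceptibility. For $\mu<0$ this contradicts Lemma~\ref{count}.

Set $\chi=\alpha\,m(x_*)/p$. By Lemma~\ref{polar}, $c\le\chi\le C$ w.h.p. For random quantities, $o(1)$ denotes convergence to zero in probability.

\subsection{The response would be linear}

Let $R(a)=\max_x[aZ\cdot(x-x_*)-\Ex(x)]$. This function is convex and nonnegative, $R(0)=0$, and $Z\cdot(x_a-x_*)$ is a subgradient at $a$. By (\ref{resp}),
\begin{equation}
\E R(a)\le Ca^2,\qquad\E\,\Ex(x_a)\le\E[aZ\cdot(x_a-x_*)]\le Ca^2.
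\label{tight}
\end{equation}
Thus $|x_a-x_*|=o(1)$, and the Gaussian Poincar\'e inequality gives $R(a)-\E_ZR(a)=o(1)$. By convexity and (\ref{tight}) we may pass to a subsequence along which $(\chi,\E_ZR)$, and hence $(\chi,R)$, converges in law to some $(\chi_\infty,R_\infty)$, locally uniformly in $a$. Jointly, $Z\cdot x_*$ converges to a standard Gaussian $\zeta$ independent of this limit.

For almost every $a$, the function $R_\infty$ is almost surely differentiable at $a$. For such $a$, $Z\cdot x_a-a\chi$ converges in law to $\zeta+R_\infty'(a)-a\chi_\infty$. On the other hand, (\ref{reverse}) with $B=aZ$ and $b/v_0=M\bar\xi/(Np)$ shows that $Z\cdot x_a-a\chi$ converges to a standard Gaussian. Comparing characteristic functions, we get $R'_\infty(a)=a\chi_\infty$ almost surely. Hence, locally uniformly in $a$,
\begin{equation}
R(a)=\tfrac12\chi a^2+o(1),\qquad Z\cdot(x_a-x_*)=\chi a+o(1),\qquad\Ex(x_a)=\tfrac12\chi a^2+o(1).
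\label{linear}
\end{equation}

\subsection{Adding one pattern}

Now use $Z$ as an extra pattern. This changes the law of the instance by $O(1/N)$. Let $(x',\sigma')$ be the new ground state, $\Psi$ the increase of the minimum, and $h=\sigma_*-Z\cdot x_*$. Then $0\le\Psi\le h_+$ and $(x',\sigma')\in\hat A_{h_+}$. Hence $|x'-x_*|=o(1)$, and $d'=Z\cdot(x'-x_*)$ is tight. By (\ref{osc}), $\sigma'$ and the optimal margins of the $x_a$, for bounded $a$, all equal $\sigma_*+o(1)$.

The inequality $\Ex(x')\ge ad'-R(a)$ at $a=d'/\chi$ gives $\Psi\ge d'^2/(2\chi)+(h-d')_+-o(1)$. The trial states $x_a$ with $0\le a\le1$ give a matching upper bound by (\ref{linear}). Thus
\begin{equation}
\Psi=\mathcal M(h)+o(1),\qquad\mathcal M(h)=\min_d\Big[\frac{d^2}{2\chi}+(h-d)_+\Big],\qquad\mathcal M''=\frac1\chi1_{(0,\chi)}.
\label{moreau}
\end{equation}
By strong convexity, $d'$ is within $o(1)$ of the minimizing $d$. When $0<h<\chi$ that minimizer is $h$, and the gap $Z\cdot x'-\sigma'$ of the new pattern is $o(1)$. Exchangeability of the patterns and Lemma~\ref{count}, with $\epsilon$ arbitrarily small, now give
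\begin{equation}
\E[p\,1_{0<h<\chi}]\le\E[p/\alpha]+o(1).
\label{upper}
\end{equation}

\subsection{Force balance}

Let $G'$ be the enlarged pattern matrix. Its ground state energy $L_*'$ is Lipschitz in $G'$, hence almost surely differentiable. Let $\mathcal D$ be the convex set of forces that attain the maximum in (\ref{L}) at $x'$. For every variation $\dot G$ and every $\dot x\perp x'$, a trial state gives
\[
\langle\nabla L_*',\dot G\rangle\le\max_{f\in\mathcal D}\,[-f\cdot(\dot Gx'+G'\dot x)].
\]
By convex separation there is $f\in\mathcal D$ with
\begin{equation}
\nabla_{\xi_\nu}L_*'=-f_\nu x',\qquad\sum_\nu f_\nu\xi_\nu=-L_*'\,x'.
\label{balance}
\end{equation}
The first relation determines $f$, so the pairs $(\xi_\nu,f_\nu)$ are exchangeable.

Take the scalar product of the second relation with $\sum_\nu\xi_\nu/(NM)$ and average; all terms have bounded second moments. The diagonal terms give $p/\alpha+o(1)$, since $\sum f_\nu=Np$. The right side is at most $-c\ell$ w.h.p., by non-convexity and Lemma~\ref{polar}. Writing $f_Z$ for the force of the new pattern, we obtain
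\begin{equation}
\E[p/\alpha]+\E[\alpha f_Z\,Z\cdot\bar\xi]\le-c\ell+o(1).
\label{fb}
\end{equation}

To evaluate the second term, apply the identity
\[
\E_Z[(Z\cdot\bar\xi)\,\bar\xi\cdot\nabla_ZF]=\E_Z\big[\big((Z\cdot\bar\xi)^2-|\bar\xi|^2\big)F\big]
\]
to $F=\Psi-\mathcal M(h)$. The right side is $o(1)$, by (\ref{moreau}) and $|F|\le h_+$. On the left, $\bar\xi\cdot\nabla_ZF=-f_Zm(x')+\mathcal M'(h)m(x_*)$, and $m(x')=m(x_*)+o(1)$. Dividing by $m(x_*)\ge c$ and integrating by parts once more,
\[
\E_Z[f_Z\,Z\cdot\bar\xi]=\E_Z[\mathcal M'(h)\,Z\cdot\bar\xi]+o(1)=-m(x_*)\,\E_Z\mathcal M''(h)+o(1)=-\frac p\alpha\,\Pp_Z(0<h<\chi)+o(1).
\]
So (\ref{fb}) reads $\E[p\,1_{0<h<\chi}]\ge\E[p/\alpha]+c\ell-o(1)$. This contradicts (\ref{upper}) and proves Proposition~\ref{rsb}. \qed

\subsection{Jumping over the barrier: proof of Theorem \ref{static}}

Take $t,r$ from Proposition~\ref{rsb}, and let $y$ be a point of $A_t$ farthest from $x_*$. On the event $\diam A_t\ge r$ we have $|y-x_*|\ge r/2$. By Lemma~\ref{tilt}, $|x_\Delta-x_*|\ge r/4$ with probability at least some $c_1>0$.

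The energy $\Ex(x_a)$ is nondecreasing in $a\ge0$, as one sees by comparing the optimality of $x_a$ at two fields. By (\ref{tight}) there is a constant $T\ge1$ such that all $x_a$, $0\le a\le\Delta$, lie in $A_T$ with probability at least $1-c_1/4$.

Apply Theorem~\ref{barrier}(a) at level $T$, with $2\sqrt\delta<r/4$ and a large \emph{constant} $\lambda$. With probability at least $1-c_1/4$, the set $A_T$ avoids a band of overlaps of width $2c/\lambda$ centered in $[1-2\delta,1-\delta]$. The three events hold together with probability at least $c_1/2$. The ground state then starts on one side of the band, ends on the other, and never enters it. At the supremum of the fields for which it is on the initial side there is a static avalanche of size at least $2c/\lambda$. \qed

\section{Conclusions and perspectives}

We have shown that, for typical density and pressure, the ground state of the linear perceptron is enclosed by barriers that exceed any $o(\sqrt{\log N/\log\log N})$. Neither a random field with $\Delta=O(1)$ nor a compression by $O(N^{-1/2})$ can move it macroscopically through dissipative motion. This is so although the scaling theory of \cite{FSU20} assigns about $N^{0.7}$ plastic events to such a compression. In the non-convex phase the same field does produce macroscopic static avalanches. The agreement between static and dynamic avalanches found in \cite{FSU20} therefore cannot be improved to an identity of their statistics, even when one starts from the ground state.

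Our results do not contradict the simulations of \cite{FSU20}, which start from jammed states found by gradient descent. They also leave open whether the two kinds of avalanches share the exponent $\tau$ at sizes that vanish as $N\to\infty$. They do imply that a minimum which surfs a macroscopic distance under driving of bounded length must lie a diverging energy above the ground state.

We do not expect the logarithmic bound to be sharp. It reflects the fact that only obstacles with $s=O(\sqrt{\log N})$ can be hidden among $O(N)$ Gaussian patterns, while the analogy with the SK model suggests a power of $N$. Since Proposition~\ref{core} holds for any landscape with a bounded susceptibility, it would be interesting to apply it to other models in which a field and obstacles can be hidden.

\begin{thebibliography}{99}
\bibitem{MW15} M. M\"uller and M. Wyart, Annu. Rev. Condens. Matter Phys. {\bf 6}, 177 (2015).
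\bibitem{LMW10} P. Le Doussal, M. M\"uller and K. J. Wiese, EPL {\bf 91}, 57004 (2010); Phys. Rev. B {\bf 85}, 214402 (2012).
\bibitem{FS17} S. Franz and S. Spigler, Phys. Rev. E {\bf 95}, 022139 (2017).
\bibitem{LD09} Y. Liu and K. A. Dahmen, Phys. Rev. E {\bf 79}, 061124 (2009).
\bibitem{FP16} S. Franz and G. Parisi, J. Phys. A {\bf 49}, 145001 (2016).
\bibitem{FSU19} S. Franz, A. Sclocchi and P. Urbani, Phys. Rev. Lett. {\bf 123}, 115702 (2019).
\bibitem{FSU20} S. Franz, A. Sclocchi and P. Urbani, \emph{Surfing on minima of isostatic landscapes: avalanches and unjamming transition}, arXiv:2010.02158.
\bibitem{AC98} M. Aizenman and P. Contucci, J. Stat. Phys. {\bf 92}, 765 (1998).
\bibitem{FMPP98} S. Franz, M. M\'ezard, G. Parisi and L. Peliti, Phys. Rev. Lett. {\bf 81}, 1758 (1998).
\bibitem{OA1} OpenAI, \emph{The free energy of the spherical random perceptron}, preprint, github.com/openai/math (2026).
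\bibitem{OA2} OpenAI, \emph{Microscopic jamming in the negative spherical perceptron}, preprint, github.com/openai/math (2026).
\bibitem{BJ18} G. Ben Arous and A. Jagannath, Commun. Math. Phys. {\bf 361}, 1 (2018).
\bibitem{VV89} D. Vertechi and M. A. Virasoro, J. Phys. France {\bf 50}, 2325 (1989).
\bibitem{OA3} OpenAI, \emph{Stretched-exponential barriers for typical SK initial states}, preprint, github.com/openai/math (2026).
\bibitem{Pa13} D. Panchenko, Ann. of Math. {\bf 177}, 383 (2013).
\bibitem{Ja17} A. Jagannath, Commun. Pure Appl. Math. {\bf 70}, 611 (2017).
\bibitem{Li61} J. D. C. Little, Oper. Res. {\bf 9}, 383 (1961).
\bibitem{Me89} M. M\'ezard, J. Phys. A {\bf 22}, 2181 (1989).
\bibitem{Go85} Y. Gordon, Israel J. Math. {\bf 50}, 265 (1985).
\bibitem{LP17} G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017).
\end{thebibliography}

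\end{document}
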